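\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathcal R}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\newcommand{\wk}{\rightharpoonup}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\title{Optimal control with endpoint constraint for non-commutative bilinear systems of parabolic or left-invertible type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quadratic optimal control with a prescribed final state for bilinear systems in Hilbert space, with a bounded control operator and unconstrained $L^2$ controls. The semigroup is assumed to be bounded below, or to have a generator that is self-adjoint up to a lower order term. Without compactness or commutativity, we show that for a dense set of attainable targets the optimal control exists, is unique, obeys a time-varying state feedback law, and is the strong limit of the penalized controls, with a rate. Under an additional compactness assumption we prove a dichotomy, in the topology in which targets converge together with their optimal costs. If the endpoint map has bounded rank, these targets contain an open dense set. Otherwise, even the targets that admit a Lagrange multiplier form a meagre set. Wave, heat and transport equations are treated as examples.

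\medskip
\noindent\textbf{Key words:} bilinear systems, endpoint constraint, optimal feedback, penalization, Carleman estimate, Baire category.
\end{abstract}

\section{Introduction and statement of the problem}

Bilinear systems describe processes in which the control acts on a coefficient, such as a reaction rate or a potential. In infinite dimension their attainable sets are typically very thin \cite{BMS}. This makes it difficult to describe the cheapest control that reaches a given state. The maximum principle for endpoint constraints relies on a finite codimension condition \cite{LY,LLZ}, which fails for a point target when the linearized endpoint map is compact. Minimizers without any multiplier are indeed known in infinite-dimensional sub-Riemannian geometry \cite{Arg,AT}.

Yahyaoui, Lafhim and Ouzahra \cite{YLO} approached the problem by penalization. Under a compactness assumption they proved that weak limits of penalized controls are optimal (their Theorem 5). For a scalar control whose operator commutes with the generator, they derived a time-varying feedback formula (their Theorem 6). For a free endpoint, commutator identities and uniqueness criteria have recently been obtained in \cite{ED}. In finite dimension, Agrachev \cite{Agr}, building on \cite{RT}, proved that an open dense set of targets has a unique minimizer, which admits a multiplier. Barilari and Boarotto \cite{BB} extended this to systems with drift. Our aim is to remove commutativity and compactness from the results of \cite{YLO} for a dense set of targets, and then to determine, in the compact case, exactly when the open dense conclusion of \cite{Agr,BB} holds in infinite dimension.

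Consider the system
\begin{equation}\label{sys}
\dot y(t)=Ay(t)+\B(u(t),y(t)),\qquad y(0)=y_0\in X,
\end{equation}
where
\begin{itemize}
\item $A$ generates a $C_0$-semigroup $S(t)$ on a real Hilbert space $X$,
\item $U$ is a real Hilbert space and $\B:U\times X\to X$ is bounded and bilinear,
\item $u$ ranges over the whole space $H=L^2(0,T;U)$, as in \cite[Theorem 6]{YLO}.
\end{itemize}
We write $|\cdot|$ for the norms of $X$ and $U$, and $\|\cdot\|$ for $L^2$ norms in time and for operator norms. The mild solution is $y_u$, and $E(u)=y_u(T)$ is the endpoint map. We shall refer to the following assumptions.
\begin{itemize}
\item[$(a)$] $\B(\cdot,y):U\to X$ is compact for every $y\in X$.
\item[$(b)$] $S(t)$ is compact for $t>0$.
\item[$(c)$] One of the following holds for some $K>0$:
\begin{itemize}
\item[$(c_1)$] $|x|\le K|S(T)x|$ for all $x\in X$;
\item[$(c_2)$] $A=A_0+A_1$ on $D(A)=D(A_0)$, with $A_0=A_0^*\le0$ and $|A_1x|^2\le K(|x|^2-\langle A_0x,x\rangle)$.
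\end{itemize}
\end{itemize}
Assumptions $(a)$ and $(b)$ are those of \cite{YLO}, and $(a)$ is automatic if $\dim U<\infty$. Assumption $(c)$ does not involve $\B$. It covers all groups, all isometric semigroups, and Dirichlet diffusions with a bounded drift and a bounded potential.

For $r>0$, $\epsilon>0$ and a target $y_d\in X$, put
\[
G(u)=\int_0^T|y_u(t)|^2dt,\qquad J(u)=G(u)+\frac r2\|u\|^2,\qquad J_\epsilon(u)=|E(u)-y_d|^2+\epsilon J(u).
\]
The constrained problem and its penalization are
\[
(P)\quad\min\{J(u):u\in H,\ E(u)=y_d\},\qquad\qquad (P_\epsilon)\quad\min\{J_\epsilon(u):u\in H\}.
\]
Let $\V(y_d)\in[0,\infty]$ be the infimum in $(P)$ and let $\R=E(H)$ be the attainable set. We define a distance on $\R$ and the rank of the system by
\[
d(y,z)=|y-z|+|\V(y)-\V(z)|,\qquad \rho=\sup_{u\in H}\rank E'(u)\in\{0,1,\dots,\infty\}.
\]

Section II contains the general results. Under $(c)$ alone, we show that a norm dense set of targets in $\R$ has a unique optimal control, which is given by a feedback law and is approximated by penalization at a power rate (Theorems \ref{pen}--\ref{feed}). The main result is Theorem \ref{main}. Under $(c)$ together with $(a)$ or $(b)$, these targets contain an open dense subset of $(\R,d)$ if $\rho<\infty$, whereas a generic target has no multiplier if $\rho=\infty$. The commutative formula of \cite{YLO} is a case of rank one, and we recover it for an arbitrary semigroup. Section III gives examples. For the one-dimensional heat equation with scalar control and $y_0\neq0$, commutativity turns out to be necessary and sufficient for all attainable targets to admit a multiplier.

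\section{Characterization of optimal controls}
\subsection{Preliminaries}

Iterating the variation of constants formula expands $y_u$ in a series. Its $n$-th term comes from an $n$-linear map $H^n\to C([0,T];X)$ of norm at most $C^{n+1}|y_0|/\sqrt{n!}$. Hence $E$ and $J$ are real analytic, and they and each of their derivatives are bounded on bounded sets. For $p\in X$, the usual adjoint computation gives
\begin{equation}\label{F}
F(u,p):=\nabla J(u)+E'(u)^*p=ru+\B(\cdot,y_u)^*\phi,
\end{equation}
where $\phi$ is the mild solution of
\begin{equation}\label{adj}
-\dot\phi=A^*\phi+\B(u,\cdot)^*\phi+2y_u,\qquad\phi(T)=p.
\end{equation}

\begin{df}\leavevmode
\begin{itemize}
\item A vector $p\in X$ is a \emph{multiplier} of $u$ if $F(u,p)=0$. A target is \emph{normal} if some solution of $(P)$ has a multiplier.
\item A target $y_d$ is \emph{regular} if there are $u^*\in E^{-1}(y_d)$, $p\in X$ and $k,c>0$ such that, for all $u\in H$,
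\begin{equation}\label{reg}
L(u):=J(u)+\langle p,E(u)-y_d\rangle+k|E(u)-y_d|^2\ \ge\ J(u^*)+c\|u-u^*\|^2.
\end{equation}
\end{itemize}
\end{df}

If $y_d$ is regular, then $u^*$ is the unique solution of $(P)$, $p$ is a multiplier of $u^*$, and $L''(u^*)\ge2c$. We call $\rank E'(u^*)$ the \emph{rank of $y_d$}. Note also that $L\ge J-|p|^2/(4k)$.

The first lemma collects the consequences of compactness. The weak continuity of $E$ goes back to \cite{BMS}, and the existence statements are in \cite{YLO}.

\begin{lem}\label{comp}
Assume $(a)$ or $(b)$.
\begin{enumerate}
\item Each $E'(u)$ is compact. If $h_n\wk0$ in $X$ and $w_n\wk0$ in $H$, then, uniformly for $u$ in bounded sets,
\begin{equation}\label{small}
\|\langle h_n,E''(u)[\cdot,\cdot]\rangle\|\to0,\qquad\|E''(u)[w_n,\cdot]\|\to0.
\end{equation}
\item $(P_\epsilon)$ has a solution for every $y_d\in X$, and $(P)$ has a solution for every $y_d\in\R$. The space $(\R,d)$ is a Baire space.
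\item If $y\in\R$, $|E(u_n)-y|\to0$ and $\limsup J(u_n)\le\V(y)$, then $d(E(u_n),y)\to0$, and a subsequence of $(u_n)$ converges strongly to an optimal control for $y$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $u_n\wk u$ and fix $t$. The operators $S(t-s)\B(\cdot,y_u(s))$, $0\le s<t$, are compact, uniformly bounded and norm continuous in $s$. Approximating them by step functions shows that $w\mapsto\int_0^tS(t-s)\B(w(s),y_u(s))ds$ is compact. Its value $\xi_n(t)$ at $w=u_n-u$ therefore tends to $0$, and it is bounded uniformly in $n$ and $t$. Since
\[
|y_{u_n}(t)-y_u(t)|^2\le2|\xi_n(t)|^2+C\int_0^t|y_{u_n}-y_u|^2ds,
\]
Gronwall's lemma and dominated convergence give $E(u_n)\to E(u)$ and $G(u_n)\to G(u)$.

The maps $(u,v)\mapsto E'(u)v$ and $(u,v,w)\mapsto E''(u)[v,w]$ are limits of difference quotients of $E$, uniformly on bounded sets. So they too send weakly convergent sequences to strongly convergent ones. Assertion 1 follows by extracting weakly convergent subsequences.

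If $E(u_n)\to y$ and $J(u_n)\to\ell<\infty$, a subsequence converges weakly to some $u$ with $E(u)=y$ and $J(u)\le\ell$. When $J(u)=\ell$, the norms converge and the convergence is strong. This proves existence for $(P)$, the lower semicontinuity of $\V$ on $X$, and assertion 3. Existence for $(P_\epsilon)$ is proved in the same way. Finally, $(\R,d)$ is homeomorphic to the graph of $\V$ in $X\times\mathbb R$. This graph is the closed epigraph minus the closed sets $\{(y,s):\V(y)\le s-1/n\}$. It is thus a $G_\delta$ subset of a complete space, and so a Baire space.
\end{proof}

Assumption $(c)$ is used only through the next estimate. In case $(c_2)$, its proof is the classical Carleman computation for backward uniqueness, in the spirit of \cite{LM}.

\begin{lem}\label{carl}
Assume $(c)$ and let $\theta(t)=\exp(e^{\mu t})$. For $f,g\in L^2(0,T;X)$ and $q\in X$, put
\[
x(t)=\int_0^tS(t-s)f(s)ds,\qquad\psi(t)=S(T-t)^*q+\int_t^TS(s-t)^*g(s)ds.
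\]
For all large $\mu$,
\[
\|\theta x\|+\|\theta\psi\|\le\frac{C_0}\mu\big(\|\theta f\|+\|\theta g\|\big)+C_\mu\big(|x(T)|+|q|\big).
\]
The constants do not depend on $f,g,q$, and $C_0$ does not depend on $\mu$.
\end{lem}

\begin{proof}
Let $M=\sup_{[0,T]}\|S(t)\|$. For $s\ge t$ we have $\theta(t)\le e^{-\mu(s-t)}\theta(s)$. By Young's inequality,
\begin{equation}\label{young}
\Big\|\theta\int_\cdot^T|g(s)|ds\Big\|\le\frac1\mu\|\theta g\|,
\end{equation}
which gives the bound on $\psi$.

\emph{First case: $(c_1)$ holds.} We have $S(T-t)x(t)=x(T)-\int_t^TS(T-s)f(s)ds$. Hence $|x(t)|\le KM\big(|x(T)|+M\int_t^T|f|\big)$, and (\ref{young}) applies again.

\emph{Second case: $(c_2)$ holds.} By density we may take $f\in C^1([0,T];X)$. Then $x\in C^1([0,T];X)\cap C([0,T];D(A_0))$, because the graph norms of $A$ and $A_0$ are equivalent. Put
\[
a(t)=\mu e^{\mu t},\qquad w=\theta x,\qquad Z=(A_0+a)w,\qquad\Theta=\|Z\|^2+\mu\int_0^Ta|w|^2dt.
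\]
Then $w(0)=0$, $\dot w-Z=\theta f+A_1w$ and $\frac d{dt}\langle Z,w\rangle=2\langle Z,\dot w\rangle+\mu a|w|^2$. Since $A_0\le0$,
\[
\|\theta f+A_1w\|^2=\|\dot w\|^2+\Theta-\langle Z(T),w(T)\rangle\ge\Theta-a(T)|w(T)|^2.
\]
Moreover $\|w\|^2\le\Theta/\mu^2$ and
\[
-\int_0^T\langle A_0w,w\rangle dt=\int_0^T\big(a|w|^2-\langle Z,w\rangle\big)dt\le\frac{2\Theta}\mu.
\]
Thus $\|A_1w\|^2\le3K\Theta/\mu$ for $\mu\ge1$. If also $\mu\ge12K$, this term can be absorbed, and we obtain $\mu^2\|w\|^2\le\Theta\le4\|\theta f\|^2+2a(T)|w(T)|^2$.
\end{proof}

It follows that an almost stationary control is determined, in a Lipschitz way, by its final state and final costate. This will serve as a substitute for compactness.

\begin{lem}\label{stab}
Assume $(c)$. For $(u_1,p_1)$ and $(u_2,p_2)$ in a bounded subset of $H\times X$,
\[
\|u_1-u_2\|\le C\big(\|F(u_1,p_1)\|+\|F(u_2,p_2)\|+|E(u_1)-E(u_2)|+|p_1-p_2|\big),
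\]
where $C$ depends on the subset.
\end{lem}

\begin{proof}
The states $y_i$ and costates $\phi_i$ are bounded in $C([0,T];X)$ by Gronwall's lemma. Put $x=y_1-y_2$, $\psi=\phi_1-\phi_2$ and $e(t)=|F(u_1,p_1)(t)|+|F(u_2,p_2)(t)|$. By (\ref{F}), almost everywhere,
\begin{equation}\label{pt}
|u_1|\le C(1+e),\qquad|u_1-u_2|\le C(|x|+|\psi|+e).
\end{equation}
The pair $(x,\psi)$ is as in Lemma \ref{carl}, with $q=p_1-p_2$ and
\[
f=\B(u_1,x)+\B(u_1-u_2,y_2),\qquad g=\B(u_1,\cdot)^*\psi+\B(u_1-u_2,\cdot)^*\phi_2+2x.
\]
As $x$ and $\psi$ are uniformly bounded, (\ref{pt}) gives $|f|+|g|\le C_1(|x|+|\psi|+e)$. Fix a large $\mu\ge4C_0C_1$. The terms in $x$ and $\psi$ on the right of Lemma \ref{carl} are then absorbed, so that $\|x\|+\|\psi\|\le C(\|e\|+|x(T)|+|q|)$. We conclude by (\ref{pt}).
\end{proof}

\subsection{The problem $(P_\epsilon)$ without compactness}

The idea of obtaining minimizers at the points where a value function is differentiable is that of Ekeland and Lebourg \cite{EL}, and of Ekeland's Hopf--Rinow theorem \cite{Eke}.

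\begin{thm}\label{pen}
Assume $(c)$ and fix $\epsilon>0$.
\begin{enumerate}
\item For all targets in a dense $G_\delta$ subset of $X$, the problem $(P_\epsilon)$ has a unique solution, and every minimizing sequence converges strongly to it.
\item If $\bar u$ solves $(P_\epsilon)$ for some target in $X$, then $E(\bar u)$ is a regular target with optimal control $\bar u$.
\end{enumerate}
\end{thm}

\begin{proof}
Denote the target by $z$ and let $k=1/\epsilon$. Put
\[
\Phi_z(u)=J(u)+k|E(u)-z|^2,\quad\Psi(z)=\inf_H\Phi_z,\quad\delta(u)=\Phi_z(u)-\Psi(z),\quad p(u)=2k(E(u)-z).
\]
The gradient $\nabla\Phi_z(u)=F(u,p(u))$ is bounded and Lipschitz on bounded sets. For $u$ in a bounded set and a small fixed $\tau>0$, it follows that
\[
\Psi(z)\le\Phi_z\big(u-\tau\nabla\Phi_z(u)\big)\le\Phi_z(u)-\tfrac\tau2\|\nabla\Phi_z(u)\|^2.
\]
Hence $\|F(u,p(u))\|^2\le C\delta(u)$. By Lemma \ref{stab}, on bounded sets,
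\begin{equation}\label{key}
\|u_1-u_2\|^2\le C\big(\delta(u_1)+\delta(u_2)+|E(u_1)-E(u_2)|^2\big).
\end{equation}

1. The function $k|z|^2-\Psi(z)$ is finite and is a supremum of continuous affine functions, so it is convex and continuous. By Asplund's theorem \cite{Asp}, such a function on a Hilbert space is Fr\'echet differentiable on a dense $G_\delta$ set. Let $z$ belong to this set and let $\delta(u_n)\to0$. The sequence $(u_n)$ is bounded. From $\Psi(z+h)\le\Phi_{z+h}(u_n)$ we get
\[
\langle p(u_n)+\nabla\Psi(z),h\rangle\le\delta(u_n)+o(|h|),
\]
with a remainder independent of $n$. Take the supremum over $|h|=s$, divide by $s$, let $n\to\infty$ and then let $s\to0$. This yields $p(u_n)\to-\nabla\Psi(z)$, so $E(u_n)$ converges. By (\ref{key}), $(u_n)$ is a Cauchy sequence. Since every minimizing sequence converges, the minimizer exists and is unique.

2. Let $L$ be defined as in (\ref{reg}), with target $E(\bar u)$, vector $p(\bar u)$ and constant $2k$. Expanding the square gives
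\[
L(u)-J(\bar u)=\delta(u)+k|E(u)-E(\bar u)|^2.
\]
On any ball, (\ref{reg}) thus follows from (\ref{key}). Outside a large ball it follows from $\delta(u)\ge\frac r2\|u\|^2-\Psi(z)$.
\end{proof}

\subsection{Sequential approximation of the solution of $(P)$}

\begin{thm}\label{dense}
Assume $(c)$.
\begin{enumerate}
\item For every $v\in H$ and $\eta>0$ there is a regular target $y_d$ with $|y_d-E(v)|<\eta$ and $\V(y_d)<J(v)+\eta$. If $(a)$ or $(b)$ also holds, the regular targets are dense in $(\R,d)$.
\item Let $y_d$ be regular, with optimal control $u^*$. If $J_\epsilon(u_\epsilon)\le\inf J_\epsilon+\epsilon^2$, then, as $\epsilon\to0$,
\[
|E(u_\epsilon)-y_d|=O(\epsilon),\qquad\|u_\epsilon-u^*\|=O(\sqrt\epsilon).
\]
\end{enumerate}
\end{thm}

\begin{proof}
1. Take $k>4(J(v)+\eta)/\eta^2$. By Theorem \ref{pen} there is $z$ with $k|E(v)-z|^2<\eta$ such that $\Phi_z$ has a minimizer $\bar u$, and $y_d=E(\bar u)$ is regular. We have $J(\bar u)+k|y_d-z|^2\le\Phi_z(v)<J(v)+\eta$. So $\V(y_d)<J(v)+\eta$, and both $|y_d-z|$ and $|E(v)-z|$ are less than $\eta/2$. For the last claim, take $v$ optimal for its endpoint, let $\eta\to0$ and use Lemma \ref{comp}(3).

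2. This is the usual computation for Tikhonov regularization under a source condition (compare \cite{EKN}). Put $e=|E(u_\epsilon)-y_d|$. Combining $J(u_\epsilon)+e^2/\epsilon\le J(u^*)+\epsilon$ with (\ref{reg}), we find for $\epsilon\le1/(2k)$
\[
c\|u_\epsilon-u^*\|^2+\frac{e^2}{2\epsilon}\le|p|e+\epsilon\le\frac{e^2}{4\epsilon}+(|p|^2+1)\epsilon.\qedhere
\]
\end{proof}

\subsection{Optimal feedback laws}

At a regular target the constraint can be replaced by a quadratic terminal cost. The feedback law then comes from the classical relation between costate and value function (see \cite{CF}).

\begin{thm}\label{feed}
Let $y_d$ be regular, with $u^*,p,k$ as in (\ref{reg}), and let $y^*=y_{u^*}$. Define $W(t,x)=\inf_uI_t(x,u)$, where
\[
I_t(x,u)=\int_t^T\Big(|y|^2+\frac r2|u|^2\Big)ds+\langle p,y(T)-y_d\rangle+k|y(T)-y_d|^2
\]
and $y$ solves the state equation on $[t,T]$ with $y(t)=x$. Then $W(t,\cdot)$ is Fr\'echet differentiable at $y^*(t)$ for every $t\in[0,T]$, and
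\begin{equation}\label{law}
u^*(t)=-\frac1r\,\B(\cdot,y^*(t))^*\,\nabla_xW(t,y^*(t))\qquad\text{for a.e. }t.
\end{equation}
\end{thm}

\begin{proof}
Fix $t$ and put $x^*=y^*(t)$. Let $\phi$ solve (\ref{adj}) for $(u^*,p)$, so that $\nabla_xI_t(x^*,u^*)=\phi(t)$. Applying (\ref{reg}) to controls equal to $u^*$ on $(0,t)$ gives $I_t(x^*,u)\ge I_t(x^*,u^*)+c\|u-u^*\|^2$, with norms taken on $(t,T)$. In particular $W(t,x^*)=I_t(x^*,u^*)$.

Since $I_t(x,u)\ge\frac r2\|u\|^2-|p|^2/(4k)$, the infimum defining $W(t,x^*+h)$ for $|h|\le1$ may be restricted to a fixed ball. The second derivatives of $I_t$ are bounded there, so
\[
I_t(x^*+h,u)\ge W(t,x^*)+\langle\phi(t),h\rangle+c\|u-u^*\|^2-C|h|\big(|h|+\|u-u^*\|\big).
\]
Minimizing over $u$ gives a lower bound for $W(t,x^*+h)$, and the choice $u=u^*$ gives an upper bound. Together they yield $W(t,x^*+h)=W(t,x^*)+\langle\phi(t),h\rangle+O(|h|^2)$. Now (\ref{law}) is the equation $F(u^*,p)=0$.
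\end{proof}

Under $(c)$, the law (\ref{law}) therefore holds for a dense set of targets. The next theorem determines the size of this set in the compact case.

\begin{thm}\label{main}
Assume $(c)$, and assume $(a)$ or $(b)$. Let $u_\epsilon$ denote any solution of $(P_\epsilon)$.
\begin{enumerate}
\item If $\rho<\infty$, the regular targets of rank $\rho$ form an open dense subset of $(\R,d)$. For each of them, the unique solution $u^*$ of $(P)$ satisfies (\ref{law}), and $\|u_\epsilon-u^*\|=O(\epsilon)$.
\item If $\rho=\infty$, the normal targets form a dense but meagre subset of the Baire space $(\R,d)$. For every other $y_d\in\R$, no solution of $(P)$ has a multiplier, and $|E(u_\epsilon)-y_d|/\epsilon\to\infty$ as $\epsilon\to0$.
\end{enumerate}
\end{thm}

For a linear constraint, assertion 2 reduces to the fact that a compact operator of infinite rank has a range that is meagre in its closure. Here the optimal controls form an unknown subset of $H$, their multipliers need not be unique, and $E'$ could a priori have finite rank at all of them. Step 2 below adapts Agrachev's argument \cite{Agr}. Steps 3 and 4 deal with these difficulties.

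\begin{proof}
Whenever $\bar y$ is a regular target, $\bar u,\bar p,k,c,L$ denote its data in (\ref{reg}). Completing the square shows that any functional $J+\langle q,E-y\rangle+k|E-y|^2$ equals, up to a constant, $kJ_{1/k}$ for the target $y-q/(2k)$. So it has minimizers, and Theorem \ref{pen}(2) applies to them.

\medskip\noindent\textbf{Step 1.} \emph{Let $\bar y$ be regular. If $F(u_1,p_1)=0$ and $(u_1,p_1)$ is close enough to $(\bar u,\bar p)$, then $E(u_1)$ is regular, with optimal control $u_1$.}

Put $L_1=J+\langle p_1,E-E(u_1)\rangle+k|E-E(u_1)|^2$. As $(u_1,p_1)\to(\bar u,\bar p)$, we have $L_1\to L$ in $C^2$ on bounded sets. Choose $\delta>0$ such that $L''\ge c$ on the ball $B(\bar u,\delta)$. For $(u_1,p_1)$ close to $(\bar u,\bar p)$, the function $L_1$ is convex on this ball, so its critical point $u_1$ minimizes it there. Outside a large fixed ball, $L_1\ge J-|p_1|^2/(4k)>J(u_1)=L_1(u_1)$. In between, $L_1\ge J(\bar u)+c\delta^2-o(1)>J(u_1)$. Thus $u_1$ minimizes $L_1$ on $H$, and Theorem \ref{pen}(2) gives the claim.

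\medskip\noindent\textbf{Step 2.} \emph{Suppose that the ranks of the regular targets in an open set $\Omega\subset(\R,d)$ have a finite maximum $m$, attained at $\bar y$. Then $\rho=m$. Moreover, every $y$ in some neighbourhood of $\bar y$ is regular, and its optimal control $u_y$ satisfies}
\begin{equation}\label{lip}
\|u_y-\bar u\|\le C|y-\bar y|.
\end{equation}

Let $X_0=\ran E'(\bar u)$, a space of dimension $m$, and consider the equation
\begin{equation}\label{ift}
\nabla L(u)+E'(u)^*q=0,\qquad(u,q)\in H\times X_0.
\end{equation}
Since $L''(\bar u)\ge2c$, its solutions near $(\bar u,0)$ form a smooth graph $u=\sigma(q)$, with $q$ in a small closed ball $D\subset X_0$ centred at $0$. The control $\sigma(q)$ has the multiplier $\bar p+q+2k(E(\sigma(q))-\bar y)$. If $D$ is small, Step 1 shows that $E(\sigma(q))$ is regular with optimal control $\sigma(q)$. The derivative
\[
(E\circ\sigma)'(0)=-E'(\bar u)L''(\bar u)^{-1}E'(\bar u)^*
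\]
is injective on $X_0$. After shrinking $D$, we thus have $|q|\le C|E(\sigma(q))-\bar y|$, and (\ref{lip}) holds on $E(\sigma(D))$.

Now let $y$ be regular and tend to $\bar y$ for $d$. By Lemma \ref{comp}(3) and uniqueness, $u_y\to\bar u$. Hence $E'(u_y)^*$ is eventually bounded below on $X_0$, uniformly in $y$. Its rank is at most $m$, so $\ran E'(u_y)^*=E'(u_y)^*X_0$. Because $u_y$ has a multiplier, $\nabla L(u_y)$ belongs to this range. Therefore $u_y$ solves (\ref{ift}) for some $q\in X_0$ with $|q|\le C\|\nabla L(u_y)\|\to0$, and so $y\in E(\sigma(D))$. The regular targets are dense in $(\R,d)$ and $E(\sigma(D))$ is compact in $X$. It follows that $E(\sigma(D))$ contains a whole neighbourhood of $\bar y$ in $(\R,d)$.

By Lemma \ref{comp}(3), the map $E:H\to(\R,d)$ is continuous at $\bar u$. It therefore sends an open ball around $\bar u$ into $E(\sigma(D))$. Suppose $\rank E'(u)>m$ at a point of this ball. Then $\ell\circ E$ is a submersion at $u$ for some bounded linear $\ell:X\to\mathbb R^{m+1}$, and the null set $\ell(E(\sigma(D)))$ has interior points, which is impossible. So all minors $\det(\langle E'(u)w_i,h_j\rangle)$ of order $m+1$ vanish on the ball. By analyticity they vanish on $H$, and $\rho=m$.

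\medskip
\emph{Proof of assertion 1.} If $\rho<\infty$, Step 2 applies to every nonempty open set, so the regular targets of rank $\rho$ are dense. They form an open set by Step 2 with $\Omega=\R$, together with (\ref{lip}) and the lower semicontinuity of the rank. For any $y_d\in\R$ we have $J_\epsilon(u_\epsilon)\le\epsilon\V(y_d)$, so Lemma \ref{comp}(3) gives
\begin{equation}\label{dconv}
d(E(u_\epsilon),y_d)\to0.
\end{equation}
As $u_\epsilon$ is the optimal control for $E(u_\epsilon)$, the rate follows from (\ref{lip}) and Theorem \ref{dense}(2).

\medskip
From now on let $\rho=\infty$. For $N\ge1$, let $\R_N$ be the set of targets having an optimal control with a multiplier of norm at most $N$. This set is closed in $(\R,d)$. Indeed, along a convergent sequence of such targets, a subsequence of the controls converges strongly by Lemma \ref{comp}(3), a further subsequence of the multipliers converges weakly, and the equation $F=0$ passes to the limit. Suppose, for a contradiction, that $\R_N$ contains a nonempty open set $\Omega$.

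\medskip\noindent\textbf{Step 3.} \emph{Every regular target in $\Omega$ has finite rank.}

Suppose that $\bar y\in\Omega$ is regular and has infinite rank. The compact operator $E'(\bar u)$ has a singular system: there are orthonormal sequences $(w_n)$, $(h_n)$ and numbers $0<s_n\to0$ with
\[
E'(\bar u)w_n=s_nh_n,\qquad E'(\bar u)^*h_n=s_nw_n.
\]
Put $\lambda=N+1$ and let $u_n$ minimize $L+\lambda\langle h_n,E-\bar y\rangle$. This functional is at least $J-(|\bar p|+\lambda)^2/(4k)$ and equals $J(\bar u)$ at $\bar u$, so $(u_n)$ is bounded. By (\ref{reg}), Taylor's formula and the first limit in (\ref{small}),
\[
c\|u_n-\bar u\|^2\le-\lambda\langle h_n,E(u_n)-\bar y\rangle\le\lambda s_n\|u_n-\bar u\|+o(1)\|u_n-\bar u\|^2.
\]
Hence $\|u_n-\bar u\|=O(s_n)$. The second limit in (\ref{small}) then gives
\begin{equation}\label{sing}
E'(u_n)w_n=s_nh_n+o(s_n).
\end{equation}
The control $u_n$ has the multiplier $p_n=\bar p+\lambda h_n+2k(E(u_n)-\bar y)$. By Theorem \ref{pen}(2), it is the unique optimal control for $E(u_n)$. For large $n$ this target lies in $\Omega$, so $u_n$ also has a multiplier $q_n$ with $|q_n|\le N$. Then $E'(u_n)^*(p_n-q_n)=0$, and by (\ref{sing}),
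\[
0=s_n^{-1}\langle p_n-q_n,E'(u_n)w_n\rangle=\langle p_n-q_n,h_n\rangle+o(1)\ge\lambda-N+o(1).
\]
This is impossible, since $\lambda-N=1$.

\medskip\noindent\textbf{Step 4.} \emph{Some regular target in $\Omega$ has infinite rank.}

Let $\M=F^{-1}(0)\subset H\times X$. At $(u,p)\in\M$ we have $F'(u,p)(w,q)=Qw+E'(u)^*q$, where $Q=Q^*$ is the Hessian of $J+\langle p,E\rangle$ at $u$. Apply Lemma \ref{stab} to $(u+sw,p)$ and $(u,p)$, divide by $s$ and let $s\downarrow0$. This gives
\[
\|w\|\le C\big(\|Qw\|+|E'(u)w|\big).
\]
So the adjoint of $F'(u,p)$ is bounded below, and $F'(u,p)$ is onto. By the analytic implicit function theorem, $\M$ is a closed analytic submanifold.

Fix a regular $\bar y\in\Omega$, and let $\M_0$ be the connected component of $(\bar u,\bar p)$ in $\M$. Since $\rho=\infty$, Step 2 provides regular targets $y_j\in\Omega$ of rank at least $j$ with $d(y_j,\bar y)\to0$. Their optimal controls $u_j$ tend to $\bar u$ and have multipliers $p_j$ with $|p_j|\le N$. Passing to a subsequence, $p_j\wk p_\infty$ and $F(\bar u,p_\infty)=0$. The multipliers of $\bar u$ form an affine space, so $(\bar u,p_\infty)\in\M_0$.

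We claim that $(u_j,p_j)\in\M_0$ for large $j$, although $(p_j)$ converges only weakly. For $s\in[0,1]$ put $\zeta_j(s)=(1-s)(\bar u,p_\infty)+s(u_j,p_j)$. As $F$ is affine in $p$ and vanishes at both ends of this segment,
\[
\sup_s\|F(\zeta_j(s))\|\le C\|u_j-\bar u\|\to0.
\]
The first limit in (\ref{small}), applied to $p_j-p_\infty$, gives
\[
\sup_s\|F'(\zeta_j(s))-F'(\bar u,p_\infty)\|\to0.
\]
Let $\Lambda$ be a bounded right inverse of $F'(\bar u,p_\infty)$. Since $F''$ is bounded on bounded sets, there is $\delta>0$ such that, for large $j$ and all $s$, the map
\[
\xi\mapsto\xi-F(\zeta_j(s)+\Lambda\xi)
\]
is a $\frac12$-contraction of $\{\xi\in H:\|\xi\|\le\delta\}$ into itself. Its fixed point $\xi_j(s)$ is continuous in $s$ and vanishes for $s=0$ and $s=1$. Hence $\zeta_j+\Lambda\xi_j$ is a path in $\M$ from $(\bar u,p_\infty)$ to $(u_j,p_j)$, which proves the claim.

Consequently, for each $j$, some minor of order $j$ of $E'(u)$ does not vanish identically on the connected analytic manifold $\M_0$. It is then nonzero on an open dense subset of $\M_0$. By Baire's theorem, the pairs $(u,p)$ with $\rank E'(u)=\infty$ are dense in $\M_0$. Take such a pair close to $(\bar u,\bar p)$. By Step 1, $E(u)$ is a regular target of infinite rank, and it belongs to $\Omega$.

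\medskip
\emph{Proof of assertion 2.} Steps 3 and 4 contradict each other, so each $\R_N$ is nowhere dense. The set of normal targets is $\bigcup_N\R_N$, hence it is meagre. It is dense by Theorem \ref{dense}. Finally, $u_\epsilon$ is optimal for $E(u_\epsilon)$ and has the multiplier $2(E(u_\epsilon)-y_d)/\epsilon$. If this vector has norm at most $N$ along a sequence $\epsilon\to0$, then $y_d\in\R_N$ by (\ref{dconv}), and $y_d$ is normal.
\end{proof}

When the rank is finite and constant, there are no exceptional targets. This is a standard consequence of constant rank, and it needs none of $(a)$, $(b)$, $(c)$.

\begin{prop}\label{const}
Let $u^*$ solve $(P)$, with $\rank E'(u^*)=\rho<\infty$, and let $\Pi$ be the orthogonal projection onto $(\ker E'(u^*))^\perp$. Then $u^*$ has a multiplier, and
\begin{equation}\label{proj}
u^*=\Pi u^*-\frac1r(I-\Pi)\nabla G(u^*).
\end{equation}
\end{prop}

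\begin{proof}
Let $P_0$ be the orthogonal projection onto $\ran E'(u^*)$. For $u$ near $u^*$, the map $P_0E'(u)$ has the maximal rank $\rho$, so its kernel equals $\ker E'(u)$. Hence $E$ is locally constant on the level manifold of $P_0E$ through $u^*$, whose tangent space is $\ker E'(u^*)$. By optimality, $ru^*+\nabla G(u^*)\in(\ker E'(u^*))^\perp=\ran E'(u^*)^*$.
\end{proof}

\begin{rem}\label{commut}
Let $U=\mathbb R$ and $\B(u,y)=uBy$, where $B$ commutes with $S(t)$ and $BS(T)y_0\ne0$. Then $E(u)=\exp(B\int_0^Tu)S(T)y_0$ has constant rank one, and $\Pi$ is the mean value. Formula (\ref{proj}) becomes
\[
u^*(t)=\frac1T\int_0^Tu^*ds+\frac2{rT}\int_0^T\!\!\int_\alpha^T\langle y^*,By^*\rangle ds\,d\alpha-\frac2r\int_t^T\langle y^*,By^*\rangle ds.
\]
This is the formula of \cite[Theorem 6]{YLO}. There the first term is written with an arbitrary admissible control in place of $u^*$. That substitution requires $s\mapsto e^{sB}S(T)y_0$ to be injective, which fails when $B$ generates plane rotations.
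\end{rem}

\section{Examples}
\subsection{Wave equation}

Consider $z_{tt}=z_{xx}+u(t,x)z$ on $(0,1)$ with Dirichlet conditions. Take $X=H_0^1(0,1)\times L^2(0,1)$ and $U=L^2(0,1)$. The map $\B(u,(z,w))=(0,uz)$ is bounded because $H_0^1\subset L^\infty$. Neither $(a)$ nor $(b)$ holds: multiplication by $z\ne0$ is not compact on $L^2$, and $S(t)$ is a group. However, $(c_1)$ holds. By Theorems \ref{dense} and \ref{feed}, for every $T$ and $y_0$, a norm dense set of attainable pairs $(z(T),z_t(T))$ has a unique optimal control, given by (\ref{law}).

\subsection{Heat equation}

Consider $y_t=y_{xx}+u(t)b(x)y$ on $(0,1)$ with Dirichlet conditions, where $U=\mathbb R$, $b\in L^\infty(0,1)$ and $0\ne y_0\in X=L^2(0,1)$. Assumptions $(a)$ and $(c_2)$ hold.

\begin{prop}
If $b$ is a.e.\ constant, every attainable target is normal. Otherwise $\rho=\infty$, so that the regular targets are dense in $(\R,d)$ while the normal targets are meagre.
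\end{prop}

\begin{proof}
If $b$ is constant, the rank of $E'$ is constant and at most one, and Proposition \ref{const} applies. Suppose that $b$ is not constant. Put $e_j=\sqrt2\sin(j\pi x)$, $\lambda_j=j^2\pi^2$ and $\beta_n=\int_0^1b\cos(n\pi x)dx$, so that
\[
b_{jl}:=\langle be_l,e_j\rangle=\beta_{|j-l|}-\beta_{j+l}.
\]
Let $\tau=T/2$. Take $u$ equal to a constant $\alpha$ on $(0,\tau)$ and to $0$ on $(\tau,T)$, and put $\xi_l=\langle y_u(\tau),e_l\rangle$. For $w$ supported in $[\tau,T]$,
\[
\langle E'(u)w,e_j\rangle=e^{-\lambda_j\tau}\int_0^\tau w(\tau+t)f_j(t)dt,\qquad f_j(t)=\sum_lb_{jl}\xi_le^{(\lambda_j-\lambda_l)t}.
\]
Thus $\rho$ is at least the dimension of the span of the $f_j$ on $(0,\tau)$. Each $f_j$ is analytic on $(0,\infty)$ and, unless it vanishes, is equivalent to its first nonzero term as $t\to\infty$. It suffices to produce infinitely many distinct leading exponents.

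\emph{Case 1: infinitely many $\beta_n$ are nonzero.} Take $\alpha=0$ and let $l$ be the first index with $\xi_l\ne0$. If $b_{jl}=0$ for all large $j$, the null sequence $(\beta_n)$ is eventually $2l$-periodic, hence eventually zero, which is excluded. So $f_j$ has leading exponent $\lambda_j-\lambda_l$ for infinitely many $j$.

\emph{Case 2: there is a last nonzero $\beta_m$.} Then $m\ge1$. Whenever $\xi_l\ne0$, the function $f_{l+m}$ has leading exponent $\pi^2(2lm+m^2)$. So we need $\xi_l\ne0$ for infinitely many $l$. If $y_0$ has infinitely many nonzero modes, take $\alpha=0$. Otherwise let $e_\nu$ be its highest mode. The $n$-th term of the expansion of $y_u(\tau)$ in powers of $\alpha$ lies in the span of $e_1,\dots,e_{\nu+nm}$, and its last coefficient is a positive multiple of $\alpha^n\beta_m^n\langle y_0,e_\nu\rangle$. Hence each $\xi_{\nu+nm}$ is a nonzero entire function of $\alpha$. Any $\alpha$ outside a countable set will do.
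\end{proof}

\subsection{Transport equation}

Consider $y_t=-y_x+u(t)b(x)y$ on $(0,\infty)$ with $y(t,0)=0$. Here $U=\mathbb R$, $X=L^2(0,\infty)$, $b$ is bounded and continuous, and $y_0\ne0$ almost everywhere. Assumptions $(a)$ and $(c_1)$ hold. Along characteristics,
\[
E(u)(x+T)=y_0(x)e^{\Gamma u(x)},\qquad\Gamma u(x)=\int_0^Tu(t)b(x+t)dt,
\]
and $E(u)=0$ on $(0,T)$. Hence $\ker E'(u)=\ker\Gamma$ for every $u$, and $\rho=\rank\Gamma$.

As in Kronecker's theorem on Hankel operators, $\rho<\infty$ if and only if $b$ solves a nontrivial homogeneous linear differential equation with constant coefficients. Indeed, the translates of such a function span a finite-dimensional space. Conversely, if $\rho<\infty$ and $\chi\in C_c^\infty(0,T)$, the functions $(\Gamma\chi)^{(i)}=(-1)^i\Gamma\chi^{(i)}$, $0\le i\le\rho$, satisfy a linear relation whose coefficient vector has norm one. Letting $\chi$ tend to the Dirac mass at $0$, and passing to a subsequence, gives such a relation for $b$ in the sense of distributions.

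If $\rho<\infty$, Proposition \ref{const} applies to every attainable target. Any admissible control $v$ satisfies $\Gamma v=\Gamma u^*$, hence $\Pi v=\Pi u^*$. Every optimal control therefore satisfies
\[
u^*=\Pi v-\frac2r(I-\Pi)g,\qquad g(t)=\int_t^T\!\!\int_0^\infty b(x+t)\,y^*(s,x+s)^2dx\,ds.
\]
The case $b=1$ is the example of \cite{YLO}. For $b(x)=\cos x$ the system is not commutative, and $\Pi$ projects onto the span of $\cos t$ and $\sin t$. For $b(x)=1/(1+x)$ we have $\rho=\infty$, and a generic target is not normal.

\subsection{Two systems without compactness}

We finally show that, in Theorem \ref{dense}(1), existence cannot be extended to all attainable targets and $(c)$ cannot simply be dropped.

Let $U=\ell^2(\mathbb N;\mathbb R^2)$, $X=\mathbb R\times U\times\mathbb R$, $A=0$, $y_0=(1,0,z_0)$ and
\[
\B(u,(a,x,z))=\Big(0,\ au,\ \sum_{n\ge1}\omega_n\det(x_n,u_n)\Big),\qquad\omega_n=\frac n{n+1}.
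\]
Given $u\ne0$, define $\tilde u_1=0$ and $\tilde u_{n+1}=\sqrt{\omega_n/\omega_{n+1}}\,u_n$. This leaves $z(\cdot)$ unchanged, does not increase $|x(t)|$, and strictly decreases $\|u\|$. The targets $(1,0,z)$ with $z\ne z_0$ are attained by loops in the first plane, and the substitution shows that they have no optimal control. Yet $(c_1)$ holds.

Next take $L^2(0,T;X)$ as state space, with the nilpotent right shift as semigroup, the same $\B$ acting pointwise, and the constant function $y_0$ as initial state. The only attainable target is $0$. Its cost is
\[
\int_0^T(T-t)|y_u(t)|^2dt+\frac r2\|u\|^2,
\]
where $y_u$ is the state of the previous system. The substitution above improves every $u\ne0$. The control with $x_1(t)=(t^2,t)$ and $x_n=0$ for $n>1$ gives $z(t)=z_0-t^3/6$, so it is cheaper than $u=0$ when $z_0$ is large. For such $z_0$, no target has an optimal control.

\section{Conclusion}

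Under $(c)$, the endpoint constrained problem has a unique solution in feedback form for a dense set of attainable targets, with neither commutativity nor compactness. If $(a)$ or $(b)$ holds as well, such targets are generic in $(\R,d)$ exactly when the endpoint map has bounded rank. The negative part of this statement concerns multipliers in $X$ and does not exclude costates in a larger space. We do not know whether $(c)$ is needed for that part. Constrained control sets and unbounded control operators are not covered here.

\end{document}
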